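# Optimality of Korpelevich's and Popov's Stepsizes: The Exact Complexity of Constrained Minimax Problems under a Strong Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$-smooth minimax problems over closed convex sets whose saddle gradient $g$ satisfies $\langle g(z),z-z^*\rangle\ge\mu\|z-z^*\|^2$, where $0<\mu\le L$. The objective need not be convex-concave. For every $N$ we determine the least worst-case error that a deterministic or randomized algorithm can guarantee, in unrestricted dimension, with $N$ evaluations at feasible points. A relaxed Popov algorithm with constant coefficients is optimal to within one evaluation. The original algorithms of Korpelevich and Popov, with stepsizes just below $1/L$ and $1/(2L)$, attain the optimal leading constant as $\mu/L\to0$. We also show that $(0,1/(2L)]$ is the exact range of stepsizes for which Popov's algorithm converges on all these problems.

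*Key words and phrases.* Extragradient algorithm, minimax, stepsize, Minty condition, oracle complexity.

## 1. Introduction

Let $C$ and $D$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$. We study the problem

$$\min_{x\in C}\max_{y\in D}f(x,y). \tag{1.1}$$

Write $E=C\times D$ and $H=H_1\times H_2$, and let $P_E$ be the projection onto $E$. Throughout, $f$ is $L$-smooth, meaning that its saddle gradient $g=(\nabla_xf,-\nabla_yf)$ is $L$-Lipschitz on $E$.

### 1.1. The two extragradient algorithms

Korpelevich's algorithm [7] evaluates $g$ twice per iteration:

$$\bar z_n=P_E(z_n-\alpha g(z_n)),\qquad z_{n+1}=P_E(z_n-\alpha g(\bar z_n)). \tag{1.2}$$

Popov's algorithm [11] evaluates it once:

$$z_{n+1}=P_E(z_n-\tau g(\bar z_n)),\qquad \bar z_{n+1}=P_E(z_{n+1}-\tau g(\bar z_n)). \tag{1.3}$$

For convex-concave $f$, the original convergence theorems require $\alpha<1/L$ and $\tau<1/(3L)$. Wang and Xu [15] showed that (1.2) can fail at $\alpha=1/L$, and proved convergence of (1.3) for $\tau<(\sqrt2-1)/L$. They asked for the best range of $\tau$, and whether it reaches the bound $2/L$ familiar from convex minimization.

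Hsieh et al. [6] analyse (1.3) for $\tau<1/(2L)$. Shehu [12] shows that $1/(2L)$ is sharp for the related method of Malitsky and Tam [9] on monotone inclusions, using a rotation in place of a normal cone.

Each of these counterexamples concerns one recursion. We ask whether the bounds $1/L$ and $1/(2L)$ could be overcome by a better algorithm.

The answer depends on the hypotheses. The inverse strong monotonicity of $g$ asserted in [15, (2.7)] fails for $f(x,y)=xy$, but the proof of [15, Theorem 3.4] does not need it. Like the classical proofs, it rests on Lipschitz continuity and on Minty's inequality $\langle g(z),z-z^*\rangle\ge0$. We work with the quantitative form of that inequality: there is $z^*\in E$ such that

$$\langle g(z),z-z^*\rangle\ge\mu\|z-z^*\|^2,\qquad z\in E. \tag{1.4}$$

This is called generalized strong monotonicity in [8], and is also known as quasi-strong monotonicity. It holds whenever $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, but it does not imply convexity or concavity. For $0<\mu\le L$, let $\mathcal P(L,\mu)$ be the class of $L$-smooth problems (1.1), of any dimension, that satisfy (1.4). Put $q=\mu/L$.

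### 1.2. Earlier complexity bounds

Say that an algorithm has exponent $c$ if its error after $N$ evaluations decays like $e^{-(c+o(1))qN}$ as $q\to0$. On $\mathcal P(L,\mu)$, the operator extrapolation method of Kotsalis, Lan and Li [8] has exponent $1/2$.

Lower bounds from quadratic problems, such as [17], show that this is optimal up to a constant factor in the exponent. For unconstrained affine strongly monotone operators, Shugart and Altschuler [14] found the best exponent, $4/(3\sqrt3)\approx0.77$. They also showed that algorithms using the minimax structure do strictly better. These bounds leave room for algorithms substantially faster than (1.2) and (1.3).

Exact worst-case errors are known for smooth convex and strongly convex minimization [3, 4] and for fixed point problems [10]. They are also known for minimization under (1.4) when the Lipschitz bound is imposed only relative to the solution [5]. We know of no such result for $\mathcal P(L,\mu)$.

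### 1.3. The main result

Define

$$\rho=\sqrt{1+q^2/4}-q/2=e^{-\operatorname{arsinh}(q/2)},\qquad\text{so that}\qquad 1-\rho^2=q\rho,$$

and, for $N\ge1$,

$$r_N=\max\Big\{s_{N+1}:\ s\in\mathbb R_+^{N+1},\ \sum_{j=1}^{N+1}s_j^2=1,\ \ s_ns_{n+1}\ge q\sum_{j>n}s_j^2\ \ (1\le n\le N)\Big\}. \tag{1.5}$$

**Theorem 1.1.** *Let $0<\mu\le L$ and $N\ge1$. Consider all deterministic or randomized algorithms that start from a given $z_0\in E$, evaluate $f$ and $g$ at $N$ points of $E$, and return a point $\hat z$. Then*

$$\inf_{\text{algorithms}}\ \sup_{\mathcal P(L,\mu),\ z_0\ne z^*}\ \frac{\mathbb E\|\hat z-z^*\|}{\|z_0-z^*\|}=r_N,$$

*and a deterministic algorithm attains the infimum. Moreover, $\rho^N\le r_N\le\rho^{N-1}$. Hence the least number of evaluations that guarantees relative error $\varepsilon\in(0,1)$ is $N_\varepsilon$ or $N_\varepsilon+1$, where*

$$N_\varepsilon=\left\lceil\frac{\ln(1/\varepsilon)}{\operatorname{arsinh}(\mu/2L)}\right\rceil .$$

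An iteration with stepsize $\alpha$ imitates the projected saddle flow for time $\alpha$, over which (1.4) gives the contraction factor $e^{-\alpha\mu}$. In this sense Theorem 1.1 bounds the stepsize of every algorithm.

**Corollary 1.1.** *Suppose an algorithm makes $k$ evaluations at feasible points per iteration and, for some constant $M$, satisfies $\|z_n-z^*\|\le Me^{-\alpha\mu n}\|z_0-z^*\|$ for all $n$ throughout $\mathcal P(L,\mu)$. Then $\alpha<k/(2L)$.*

Indeed, $\rho^{kn}\le Me^{-\alpha\mu n}$ for all $n$ forces $\alpha\mu\le k\operatorname{arsinh}(q/2)<kq/2$. The cases $k=2$ and $k=1$ give $1/L$ and $1/(2L)$.

The main new ingredient is the lower bound (Theorem 3.1). The matching algorithm (Theorem 3.2) is the recursion of [8, 9] with new coefficients. Section 4 treats the algorithms of Korpelevich and Popov.

## 2. Preliminaries

Condition (1.4) determines $z^*$. Applying it at $z^*+t(z-z^*)$ and letting $t\downarrow0$ gives $\langle g(z^*),z-z^*\rangle\ge0$ on $E$. Any solution $z'$ of this variational inequality satisfies $0\ge\langle g(z'),z'-z^*\rangle\ge\mu\|z'-z^*\|^2$, so $z'=z^*$. Integrating (1.4) along segments in $C\times\{y^*\}$ and $\{x^*\}\times D$ shows that $z^*=(x^*,y^*)$ is a saddle point of $f$, necessarily the only one.

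An *algorithm* knows $C,D,z_0,L$ and $\mu$. Its evaluation points and its output are arbitrary measurable functions of the earlier answers and of a random seed. In particular, projections and all other computations are free. We may assume $\hat z\in E$, since projecting does not increase the error.

We use the following standard facts.

**Lemma 2.1.** *The projection $P_E$ is nonexpansive. Moreover:*

(a) *for $p\in E$, we have $p=P_E(p+b)$ if and only if $\langle b,z-p\rangle\le0$ for all $z\in E$;*

(b) *$\|P_Ev-z\|^2\le\|v-z\|^2-\|v-P_Ev\|^2$ for all $v\in H$ and $z\in E$.*

The next lemma collects what we need about (1.5).

**Lemma 2.2.** *Let $N\ge1$.*

(a) *We have $r_N\ge\rho^N$.*

(b) *There are unit vectors $s$ with positive entries that satisfy the $N$ inequalities in (1.5) strictly and have $s_{N+1}$ arbitrarily close to $r_N$.*

(c) *There are $\lambda_1,\dots,\lambda_N\ge0$ such that, with $A_0=1$ and $A_n=A_{n-1}+q\lambda_n$,*

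$$\sum_{n=1}^{N+1}A_{n-1}s_n^2-\sum_{n=1}^N\lambda_ns_ns_{n+1}\ge r_N^{-2}s_{N+1}^2,\qquad s\in\mathbb R_+^{N+1}. \tag{2.1}$$

*Proof.* For (a), take $s_j=\sqrt{1-\rho^2}\,\rho^{j-1}$ for $j\le N$ and $s_{N+1}=\rho^N$. Then $\sum_{j>n}s_j^2=\rho^{2n}$ for $0\le n\le N$, and $s_ns_{n+1}\ge(1-\rho^2)\rho^{2n-1}=q\rho^{2n}$ for $1\le n\le N$.

Now put $a_j=s_j^2$. By homogeneity,

$$r_N^{-2}=\min\Big\{\sum_ja_j:\ a\ge0,\ a_{N+1}=1,\ \ q\sum_{j>n}a_j-\sqrt{a_na_{n+1}}\le0\ \ (1\le n\le N)\Big\}. \tag{2.2}$$

This program is convex. Choosing $a_N,a_{N-1},\dots,a_1$ successively large gives a strictly feasible point. Convex combinations of that point with a minimizer give (b) after normalization.

By Slater's theorem, (2.2) has Lagrange multipliers $\lambda_n\ge0$. Its Lagrangian is the left side of (2.1), so (2.1) holds when $s_{N+1}=1$. The general case follows by homogeneity and continuity. $\square$

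## 3. The Exact Complexity

### 3.1. A lower bound for all algorithms

We build a chain of hidden coordinates, of which each evaluation uncovers only one. Hiding a chain at random behind a flat region is a known device [1, 16]. Here the solution is also placed at a vertex of the feasible set, so no coordinate of the chain can overshoot its optimal value. This allows (1.4) to hold even though the whole Lipschitz constant is spent on coupling consecutive links.

**Example 3.1.** Let $m=N+1$, take $s_1,\dots,s_m$ as in Lemma 2.2(b), and set $T_j=\sum_{i=j}^m s_i^2$. Choose $s_0>0$ large enough and $\mu'>\mu$ close enough to $\mu$ that

$$Ls_{j-1}s_j\ge\mu'T_j,\qquad 1\le j\le m. \tag{3.1}$$

Let $\underline s=\min_{1\le j\le m}s_j$, and fix $\delta\in(0,\underline s)$ with

$$4L\delta\le(\mu'-\mu)\,\underline s. \tag{3.2}$$

For a large integer $d$, take the product of simplices

$$C=D=\prod_{j=1}^m\Big\{u\in\mathbb R^d_+:\ \sum_{i=1}^du_i\le s_j\Big\},$$

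and let $z_0=0$. Denote the coordinates of $(x,y)$ by $x_{j,i}$ and $y_{j,i}$. Given *hidden indices* $i_1,\dots,i_m\in\{1,\dots,d\}$, put $\xi_j=x_{j,i_j}$ and $\eta_j=y_{j,i_j}$, and define

$$\ell_j^\pm=\tfrac12\big[(\xi_{j-1}+\eta_{j-1})\pm(\xi_j-\eta_j)\big],\qquad 2\le j\le m.$$

With $\psi(t)=\frac12\max\{|t|-\delta,0\}^2$, the objective is

$$f(x,y)=-Ls_0(\xi_1-\eta_1)+L\sum_{j=2}^m\big[\psi(\ell_j^-)-\psi(\ell_j^+)\big]+\mu\sum_{j=1}^m\sum_{i\ne i_j}\big[\psi(x_{j,i})-\psi(y_{j,i})\big]. \tag{3.3}$$

Let $z^*$ have $\xi_j=\eta_j=s_j$ for all $j$, and all other coordinates zero. Then $\|z_0-z^*\|=\sqrt2$.

**Lemma 3.1.** *For every choice of hidden indices, this problem belongs to $\mathcal P(L,\mu)$ and has the solution $z^*$.*

*Proof.* The linear forms $(\xi_j\pm\eta_j)/\sqrt2$ are orthonormal. Hence the forms $\ell_j^\pm$, together with the coordinates $x_{j,i},y_{j,i}$ for $i\ne i_j$, are orthonormal too. Apart from a linear term, $f$ is a sum of functions of these separate forms. Since $\psi'$ is $1$-Lipschitz and $\mu\le L$, the function $f$ is $L$-smooth.

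Let $f_0$ be obtained from (3.3) by replacing $\psi(t)$ with $t^2/2$, and let $g_0$ be its saddle gradient. With the constants $\xi_0=\eta_0=s_0$,

$$f_0=-\frac L2\sum_{j=1}^m(\xi_{j-1}+\eta_{j-1})(\xi_j-\eta_j)+\frac\mu2\sum_{j=1}^m\sum_{i\ne i_j}(x_{j,i}^2-y_{j,i}^2).$$

Fix $z\in E$. Put $a_j=\xi_j/s_j$ and $b_j=\eta_j/s_j$. These numbers lie in $[0,1]$, and $a_0=b_0=1$. Let $z^\perp$ be the vector of coordinates with $i\ne i_j$, and set

$$\Delta=\sum_{j=1}^ms_j^2(2-a_j-b_j).$$

Since $(1-t)^2\le1-t$ on $[0,1]$,

$$\|z-z^*\|^2\le\Delta+\|z^\perp\|^2. \tag{3.4}$$

The $j$th term of the first sum in $f_0$ contributes to $\langle g_0(z),z-z^*\rangle$ the amount

$$\begin{aligned}
&\frac L2\Big[(\xi_{j-1}+\eta_{j-1})(2s_j-\xi_j-\eta_j)-(\xi_j-\eta_j)(\xi_{j-1}-\eta_{j-1})\Big]\\
&\qquad=Ls_{j-1}s_j\big[a_{j-1}(1-a_j)+b_{j-1}(1-b_j)\big].
\end{aligned}$$

We have $a_{j-1}(1-a_j)\ge\max\{0,\,a_{j-1}-a_j\}$. Using (3.1) and then exchanging the order of summation,

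$$\sum_{j=1}^mLs_{j-1}s_j\,a_{j-1}(1-a_j)\ge\mu'\sum_{j=1}^mT_j(a_{j-1}-a_j)=\mu'\sum_{j=1}^ms_j^2(1-a_j).$$

The same holds for the $b_j$. Therefore

$$\langle g_0(z),z-z^*\rangle\ge\mu'\Delta+\mu\|z^\perp\|^2. \tag{3.5}$$

It remains to compare $g$ with $g_0$. We have $|\psi'(t)-t|\le\delta$, and each $\xi_j$ or $\eta_j$ occurs in at most four of the forms $\ell^\pm$, with coefficient $\pm\frac12$. Thus $\|g(z)-g_0(z)\|_\infty\le2L\delta$.

The simplex constraints give $\sum_{i\ne i_j}x_{j,i}\le s_j(1-a_j)$, and likewise for $y$. Consequently

$$\|z-z^*\|_1\le2\sum_{j=1}^ms_j(2-a_j-b_j)\le2\Delta/\underline s.$$

By (3.2), $|\langle g(z)-g_0(z),z-z^*\rangle|\le(\mu'-\mu)\Delta$. Together with (3.4) and (3.5), this proves (1.4). $\square$

The lower bound holds even when many evaluations are made in parallel.

**Theorem 3.1.** *Let $0<\mu\le L$, let $N,B\ge1$ be integers, and let $r<r_N$ and $p\in(0,1)$. Suppose a randomized algorithm works in $N$ rounds, evaluating $f$ and $g$ at up to $B$ feasible points in each round. Then there are a finite-dimensional problem in $\mathcal P(L,\mu)$ and a starting point $z_0\ne z^*$ for which*

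$$\|\hat z-z^*\|\ge r\|z_0-z^*\|$$

*with probability at least $1-p$.*

*Proof.* Use Example 3.1 with $s_m-\delta\ge r$. Choose the hidden indices uniformly, independently of each other and of the algorithm's seed. The sets $C,D$ and the point $z_0$ do not depend on them.

Say that $z\in E$ *exposes* $i_j$ if $\max\{\xi_j,\eta_j\}\ge\delta/2$. Since $s_j\le1$, a fixed point of $E$ exposes at most $4/\delta$ of the $d$ possible values of $i_j$.

For $1\le n\le N$, define $f^{(n)}$ by making two changes in (3.3) for every $j>n$: delete the term $\psi(\ell_j^-)-\psi(\ell_j^+)$, and let the inner sum run over all $i$. Then $f^{(n)}$ depends only on $i_1,\dots,i_n$. If $z$ exposes none of $i_n,\dots,i_m$, every deleted or added occurrence of $\psi$ has its argument in $(-\delta,\delta)$. In that case $f=f^{(n)}$ near $z$.

Consider the auxiliary run in which round $n$ is answered using $f^{(n)}$, and regard its output as the single point of round $m=N+1$. In this run, the points of round $n$ depend only on the seed and on $i_1,\dots,i_{n-1}$. By the union bound, the probability that a point of some round $n$ exposes one of $i_n,\dots,i_m$ is at most $4Bm^2/(\delta d)$. Choose $d$ so that this is at most $p$.

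Outside this event, induction on the round shows that the auxiliary run coincides with the run on $f$. The output then does not expose $i_m$, so

$$\|\hat z-z^*\|\ge\sqrt2\,(s_m-\delta/2)\ge r\|z_0-z^*\|.$$

By averaging, some fixed choice of hidden indices gives this inequality with probability at least $1-p$ over the seed. $\square$

### 3.2. An algorithm attaining the bound

Take $\lambda_n$ and $A_n$ from Lemma 2.2(c). They depend only on $N$ and $q$. With $\lambda_0=0$ and $z_{-1}=z_0$, define for $1\le n\le N$

$$z_n=P_E\Big(z_{n-1}-\frac{\lambda_ng(z_{n-1})+\lambda_{n-1}\big(g(z_{n-1})-g(z_{n-2})\big)}{2LA_{n-1}}\Big). \tag{3.6}$$

Computing $z_N$ takes $N$ evaluations of $g$.

**Theorem 3.2.** *On every problem in $\mathcal P(L,\mu)$, algorithm (3.6) satisfies $\|z_N-z^*\|\le r_N\|z_0-z^*\|$.*

*Proof.* Dividing $g$ by $L$, we may assume $L=1$ and $\mu=q$. For $0\le n\le N$, put

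$$v_n=z_n-z^*,\qquad d_n=g(z_n)-g(z_{n-1}),\qquad s_n=\|z_n-z_{n-1}\|,$$

so that $\|d_n\|\le s_n$. Put also $s_{N+1}=\|v_N\|$. Lemma 2.1(a), applied to (3.6) and $z^*$, gives

$$\langle\lambda_ng(z_n)-\lambda_nd_n+\lambda_{n-1}d_{n-1},\,v_n\rangle\le A_{n-1}\big(\|v_{n-1}\|^2-\|v_n\|^2-s_n^2\big).$$

Here $\langle g(z_n),v_n\rangle\ge q\|v_n\|^2$ and $\langle d_{n-1},v_n\rangle\ge\langle d_{n-1},v_{n-1}\rangle-s_{n-1}s_n$. Hence $U_n=A_n\|v_n\|^2-\lambda_n\langle d_n,v_n\rangle$ satisfies

$$U_n\le U_{n-1}-A_{n-1}s_n^2+\lambda_{n-1}s_{n-1}s_n.$$

Moreover, $U_0=\|v_0\|^2$ and $U_N\ge A_Ns_{N+1}^2-\lambda_Ns_Ns_{N+1}$. Summing over $n$ and using (2.1),

$$\|v_0\|^2\ge\sum_{n=1}^{N+1}A_{n-1}s_n^2-\sum_{n=1}^N\lambda_ns_ns_{n+1}\ge r_N^{-2}\|v_N\|^2.\qquad\square$$

Theorems 3.1 and 3.2 prove the equality in Theorem 1.1, and Lemma 2.2(a) gives $r_N\ge\rho^N$. The remaining bound $r_N\le\rho^{N-1}$ follows from Theorem 4.1 below.

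**Remark 3.1.** The proof of Theorem 3.2 applies to any $L$-Lipschitz mapping satisfying (1.4) on any closed convex set. Thus $r_N$ is also the exact worst-case error for these variational inequalities. Under (1.4) the minimax structure gives no advantage, in contrast with the unconstrained convex-concave quadratic case [14].

## 4. Stepsize Choice for Korpelevich's and Popov's Algorithms

We begin with a one-step estimate that covers both algorithms. Mixing the intermediate point into the second projection is a standard device for strongly monotone problems; see, for example, [2].

**Lemma 4.1.** *Assume (1.4). Let $z,h\in H$, $\tau>0$ and $0<\theta\le1$. Put*

$$\bar z=P_E(z-\tau h),\qquad z^+=P_E\big(\theta(z-\tau g(\bar z))+(1-\theta)\bar z\big),\qquad d=\tau(g(\bar z)-h).$$

*Then $\|z^+-\bar z\|\le\theta\|d\|$, and*

$$\|z^+-z^*\|^2\le\theta\|z-z^*\|^2+(1-\theta-2\theta\tau\mu)\|\bar z-z^*\|^2-\theta\|\bar z-z\|^2+\theta^2\|d\|^2. \tag{4.1}$$

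*Proof.* Let $b=z-\tau h-\bar z$. Then $z^+=P_E(\bar z+\theta(b-d))$, while $\bar z=P_E(\bar z+\theta b)$ by Lemma 2.1(a). Nonexpansiveness gives the first claim.

Put $p=z^+-\bar z$ and $v=\bar z-z^*$. By Lemma 2.1(b),

$$\|z^+-z^*\|^2\le\|v\|^2+2\theta\langle b-d,v\rangle+2\theta\langle b-d,p\rangle-\|p\|^2.$$

Since $\langle b,p\rangle\le0$, the last two terms sum to at most $\theta^2\|d\|^2$. Since $b-d=z-\bar z-\tau g(\bar z)$, condition (1.4) gives

$$2\langle b-d,v\rangle\le\|z-z^*\|^2-\|v\|^2-\|\bar z-z\|^2-2\tau\mu\|v\|^2.$$

Substitution yields (4.1). $\square$

### 4.1. Optimal constant stepsizes

Starting from $\bar z_{-1}=z_0\in E$, consider the relaxed Popov algorithm

$$\bar z_n=P_E(z_n-\tau g(\bar z_{n-1})),\qquad z_{n+1}=P_E\big(\theta(z_n-\tau g(\bar z_n))+(1-\theta)\bar z_n\big). \tag{4.2}$$

For $\theta=1$ this is (1.3). Computing $z_n$ takes at most $n+1$ evaluations.

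Put $d_{-1}=0$ and $d_n=\tau(g(\bar z_n)-g(\bar z_{n-1}))$. By the first claim of Lemma 4.1,

$$\|d_n\|\le\tau L\big(\|\bar z_n-z_n\|+\theta\|d_{n-1}\|\big).$$

With $\beta=4\theta\tau^2L^2$, it follows that

$$2\theta^2\|d_n\|^2\le\beta\theta\big(\|\bar z_n-z_n\|^2+\theta^2\|d_{n-1}\|^2\big).$$

Combining this with (4.1), we find that $V_n=\|z_n-z^*\|^2+\theta^2\|d_{n-1}\|^2$ satisfies

$$\begin{aligned}
V_{n+1}\le{}&\theta V_n+(1-\theta-2\theta\tau\mu)\|\bar z_n-z^*\|^2\\
&-\theta(1-\beta)\big(\|\bar z_n-z_n\|^2+\theta^2\|d_{n-1}\|^2\big).
\end{aligned} \tag{4.3}$$

**Theorem 4.1.** *Take $\theta=\rho^2$ and $\tau=1/(2\rho L)$ in (4.2). On every problem in $\mathcal P(L,\mu)$,*

$$\|z_n-z^*\|\le\rho^n\|z_0-z^*\|,\qquad n\ge0.$$

*Consequently, to guarantee any prescribed relative error on this class, (4.2) needs at most one evaluation more than the best algorithm.*

*Proof.* These parameters give $\beta=1$ and $2\theta\tau\mu=q\rho=1-\theta$. Thus (4.3) reads $V_{n+1}\le\rho^2V_n$, and $V_0=\|z_0-z^*\|^2$. The last assertion follows because no algorithm can guarantee less than $\rho^n$ with $n$ evaluations. $\square$

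Taking $n=N-1$ gives $r_N\le\rho^{N-1}$, which completes the proof of Theorem 1.1.

The unmodified algorithms have the same leading constant. For $a,b>0$, write $\kappa(a,b)=ab/(a+b)$.

**Theorem 4.2.** *On every problem in $\mathcal P(L,\mu)$,*

$$\|z_n-z^*\|^2\le(1-\kappa)^n\|z_0-z^*\|^2$$

*in each of the following cases:*

(i) *algorithm (1.2), with $0<\alpha<1/L$ and $\kappa=\kappa(2\alpha\mu,\,1-\alpha^2L^2)$;*

(ii) *algorithm (1.3), with $0<\tau<1/(2L)$, $\bar z_0=P_E(z_0-\tau g(z_0))$ and $\kappa=\kappa(2\tau\mu,\,1-4\tau^2L^2)$.*

*If $q<1$ and $\alpha L=2\tau L=(1-\sqrt q)^{1/2}$, each algorithm reaches relative error $\varepsilon$ within $(1+O(\sqrt q))N_\varepsilon+2$ evaluations as $q\to0$.*

*Proof.* The Cauchy–Schwarz inequality gives

$$a\|\bar z_n-z^*\|^2+b\|\bar z_n-z_n\|^2\ge\kappa(a,b)\|z_n-z^*\|^2.$$

For (i), combine this with (4.1), where $\theta=1$, $\tau=\alpha$, $h=g(z_n)$ and $\|d\|\le\alpha L\|\bar z_n-z_n\|$. For (ii), combine it with (4.3) for $\theta=1$. Since $\kappa(a,b)\le b$, we obtain $V_{n+1}\le(1-\kappa)V_n$.

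For the stated stepsizes, $\kappa=2q(1+O(\sqrt q))$ in (i) and $\kappa=q(1+O(\sqrt q))$ in (ii). It suffices to run $n=\lceil2\ln(1/\varepsilon)/\kappa\rceil$ iterations, at a cost of $2n$ and $n+1$ evaluations respectively. Finally, $N_\varepsilon\ge(2/q)\ln(1/\varepsilon)$. $\square$

### 4.2. The exact range of Popov's stepsize

We next show that every stepsize above $1/(2L)$ can make (1.3) cycle.

**Example 4.1.** Let $\tau L>1/2$. Choose $t<1$ and $a$ with $1/2<t<a<\tau L$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For a large integer $k$, put $\varphi=2\pi/k$ and $\omega=e^{i\varphi}$. Let $C$ be the convex cone generated by the vectors $v_n=(\omega^n,1)$. Define

$$\zeta=(1-t)\bar\omega+t,\qquad \eta=\frac{2}{1+\operatorname{Re}\big(\zeta(2-\bar\omega)\big)},$$

$$\gamma=\eta(1-\omega)\zeta-ae^{i\varphi/2},\qquad c=a\cos(\varphi/2),$$

and let $M$ be the linear map $M(u,h)=(\gamma u,ch)$. As $\varphi\to0$,

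$$\zeta(2-\bar\omega)=1+it\varphi+O(\varphi^2),\qquad\eta=1+O(\varphi^2),\qquad\|M\|\to a.$$

In particular, $\eta>0$ and $\|M\|<\tau L$ for large $k$.

We have $\operatorname{Re}\gamma=\sigma-c$, where $\sigma=\eta(2t-1)(1-\cos\varphi)$ lies in $(0,c)$ for large $k$. Since $|u|\le h$ for $w=(u,h)\in C$,

$$\langle Mw,w\rangle=\sigma|u|^2+c(h^2-|u|^2)\ge\sigma h^2\ge\tfrac\sigma2\|w\|^2. \tag{4.4}$$

Put $w_n=\eta((1-t)v_{n-1}+tv_n)=\eta(\zeta\omega^n,1)\in C$. We claim that

$$w_{n+1}=P_C(w_n-Mv_n),\qquad v_n=P_C(w_n-Mv_{n-1}). \tag{4.5}$$

By rotational symmetry it suffices to take $n=0$. First,

$$w_0-Mv_0-w_1=a\big(e^{i\varphi/2},-\cos(\varphi/2)\big).$$

This vector has nonpositive inner product with every $v_j$, and is orthogonal to $v_0$ and $v_1$, hence to $w_1$. Lemma 2.1(a) gives the first identity.

Second, $w_0-Mv_{-1}-v_0=(b,\eta-1-c)$, where

$$b=\eta\zeta(2-\bar\omega)+ae^{-i\varphi/2}-1=a+i(t-a/2)\varphi+O(\varphi^2).$$

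The choice of $\eta$ gives $\eta-1-c=-\operatorname{Re}b$. Because $0<t<a$, we have $|\arg b|<\varphi/2$ for large $k$. The inner product with $v_j$ is therefore $\operatorname{Re}(b\omega^{-j})-\operatorname{Re}b\le0$, with equality for $j=0$. This proves the second identity.

Finally, write $M/\tau=S+J$ with $S$ symmetric and $J$ skew. On $C\times C$, define

$$f(x,y)=\tfrac12\langle Sx,x\rangle+\langle x,Jy\rangle-\tfrac12\langle Sy,y\rangle.$$

Its saddle gradient is $g(x,y)=(Sx+Jy,\,Sy+Jx)$. This map acts as $M/\tau$ on the diagonal and as $M^{\mathsf T}/\tau$ on the antidiagonal, so it is $L$-Lipschitz. Also $\langle g(x,y),(x,y)\rangle=\langle Sx,x\rangle+\langle Sy,y\rangle$. Thus (4.4) gives (1.4) with $z^*=0$ and $\mu=\sigma/(2\tau)\le L$.

By (4.5), $z_n=(w_n,w_n)$ and $\bar z_n=(v_n,v_n)$ form a nonconstant periodic orbit of (1.3).

**Theorem 4.3.** *Fix $L,\tau>0$. Popov's algorithm (1.3) converges strongly to $z^*$, from all $z_0,\bar z_0\in E$ and on every problem in $\bigcup_{0<\mu\le L}\mathcal P(L,\mu)$, if and only if $\tau\le1/(2L)$.*

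*Proof.* Example 4.1 proves necessity. Conversely, let $\tau\le1/(2L)$. For arbitrary starting points, the derivation of (4.3) is valid for $n\ge2$, with $\theta=1$ and $\beta\le1$. Hence $\sum_n\|\bar z_n-z^*\|^2<\infty$. It follows that $\bar z_n\to z^*$ and $d_n\to0$. Since $\|z_{n+1}-\bar z_n\|\le\|d_n\|$, also $z_n\to z^*$. $\square$

### 4.3. The role of the constraints

The lower bound of Section 3 fails if only unconstrained problems are allowed. The constant $1/\sqrt3$ below is the known stability limit of this recursion for a rotation; see [13]. We claim no novelty for that constant.

**Proposition 4.1.** *Let $0<c<\tau L<1/\sqrt3$. There are $q_0,M>0$, depending only on $c$ and $\tau L$, with the following property. On every problem in $\mathcal P(L,\mu)$ with $E=H$ and $q\le q_0$, algorithm (4.2) with $\theta=1$ satisfies*

$$\|\bar z_n-z^*\|\le Me^{-cqn}\|z_0-z^*\|.$$

*Proof.* Translate so that $z^*=0$, and note that $g(0)=0$. Put $G_n=\tau g(\bar z_n)$, $u_n=\bar z_n-\bar z_{n-1}$ and $b=(1-3\tau^2L^2)/2$. For $n\ge0$, we have $d_n=G_n-G_{n-1}$, $z_n=\bar z_n+G_{n-1}$ and $u_{n+1}=-G_n-d_n$. Expanding squares gives

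$$\|z_{n+1}\|^2=\|z_n\|^2-2\langle G_n,\bar z_n\rangle+\|d_n\|^2-\|G_{n-1}\|^2,$$

$$\|u_{n+1}\|^2=2\|G_n\|^2+2\|d_n\|^2-\|G_{n-1}\|^2.$$

Define

$$W_n=\|z_n\|^2+3\|d_n\|^2-2\|G_{n-1}\|^2+b\|u_n\|^2.$$

Since $3\|d_{n+1}\|^2\le(1-2b)\|u_{n+1}\|^2$, the two identities and (1.4) imply

$$W_{n+1}\le W_n-2\tau\mu\|\bar z_n\|^2-b\big(\|u_n\|^2+\|u_{n+1}\|^2\big). \tag{4.6}$$

Completing a square and using $\|G_n\|\le\tau L\|\bar z_n\|$, we get

$$W_n=\tfrac12\|\bar z_n\|^2-\tfrac32\|G_n\|^2+3\langle G_n,\bar z_n\rangle+\tfrac12\|2d_n+G_n-\bar z_n\|^2+b\|u_n\|^2\ge b\|\bar z_n\|^2.$$

On the other hand, $\|d_n\|\le\|u_n\|$ and $G_{n-1}=-u_{n+1}-2d_n$. Since $\tau L/c>1$, Young's inequality gives a constant $M'$ with

$$W_n\le\frac{\tau L}{c}\|\bar z_n\|^2+M'\big(\|u_n\|^2+\|u_{n+1}\|^2\big).$$

For $q\le\min\{1/2,\ b/(2cM')\}$, inequality (4.6) yields $W_{n+1}\le(1-2cq)W_n$. Finally, $W_0$ is at most an absolute constant times $\|z_0\|^2$. $\square$

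Thus, in the limit of high accuracy and small $q$, constraints increase the worst-case number of evaluations by a factor of at least $2/\sqrt3$, even though projections are free.

## 5. Conclusion

For $L$-smooth constrained minimax problems satisfying (1.4) with $0<\mu\le L$, we have determined the least worst-case error attainable with any given number of feasible evaluations. Relaxed Popov iteration is within one evaluation of the optimum. The classical bounds $1/L$ and $1/(2L)$ are two instances of a limit, $1/(2L)$ per evaluation, that applies to every algorithm on this class.

The objectives in Examples 3.1 and 4.1 are not convex-concave. Our results therefore do not determine the complexity, or the largest stepsize for Popov's algorithm, on the convex-concave subclass considered in [15]. They show that any improvement there must use a property of $g$ beyond Lipschitz continuity and Minty's inequality.
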